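\documentclass[a4paper,onecolumn,11pt,unpublished]{quantumarticle}
\pdfoutput=1
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Stable Circuit Independent Identifiability of Projected Quantum Kernels at Twice the Readout Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A projected quantum kernel cannot see a rigid motion of its measured
features. Park, Jeong, Shim, and Yoon restored the lost rank in a
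four-qubit family by appending one nonlinear coordinate, and found the
restored direction weakly resolved with finite shots. We determine how
many coordinates a single representation needs to recover the features
of all circuits stably. For $m$ Pauli observables and features that are
continuous on a path connected input domain, the answer is exactly $2m$.
Every continuous representation with fewer coordinates admits circuits
with well separated features and arbitrarily close kernels. In contrast,
$m$ appended coordinates, forming a $1$-Lipschitz function of the
existing means, give the following guarantee. If two feature maps differ
by $\epsilon\le1/2$ somewhere and one of them varies by $\epsilon$, some
lifted distance differs by at least $\epsilon/(m\log(4/\epsilon))^A$.
The constant $A$ is absolute, so the bound does not depend on depth,
encoding, or parameter count. Up to the exponent, this loss is
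unavoidable for $2$-Lipschitz representations of any size. The lifted
kernel thus determines every nonconstant feature map globally, and
recovers features along Lipschitz paths with shot overhead polynomial
in $m$ and $\log(1/\epsilon)$. The construction is random and its
exponent is large. We do not give an efficient decoder.
\end{abstract}
\maketitle

\section{Introduction}
A projected quantum kernel compares two inputs through the distance
between their vectors of measured expectation values \cite{huang}.
Moving all these vectors by one rigid motion preserves every distance.
Different circuits can therefore give different measurements and the
same kernel. Park, Jeong, Shim, and Yoon \cite{park} characterized this
loss for circuits with a fixed finite data basis and asked how it can
be undone. In a four-qubit family they proved that no fixed metric or
affine expansion restores full rank, whereas one appended product of
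features does. They also showed the limits of that repair. Distinct
regular parameter points can still share a kernel, and in their finite
shot comparison the smallest sufficient design had lower median
sensitivity than the larger ones.

We ask for the smallest representation that undoes the loss for all
circuits at once, globally, and stably under errors in the kernel.
For $m$ measured observables, with features continuous on a path
connected input domain, it has $2m$ coordinates. With one coordinate
fewer, no positive error in the kernel can be tolerated. With $2m$,
the tolerable error is already within a polynomial factor of the
desired feature accuracy. Table~\ref{tab:summary} collects the results.

\paragraph{The obstruction below $2m$ coordinates.}
Let $\Phi$ be any continuous map from the $m$ means to fewer than $2m$
coordinates. It need not retain the original features. There are
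circuits with one layer of angle encoding whose features are far apart
and whose kernels under $\Phi$ are arbitrarily close
(Theorem~\ref{thm:lower}). If $\Phi$ appends fewer than $m$ coordinates,
the two feature maps can be $f$ and $-f$, and changing the metric does
not help. If the appended coordinates are analytic, as products of
features are, the kernel gap can be exponentially small in the number
of encoding gates (Proposition~\ref{prop:analytic}).

\paragraph{Stable recovery with $2m$ coordinates.}
Our main result is a $1$-Lipschitz map $g:[-1,1]^m\to\R^m$ for which
the lift $\Phi(y)=(y,g(y))$ has the following property
(Theorem~\ref{thm:main}). Let $0<\epsilon\le1/2$. If two feature maps
differ by $\epsilon$ somewhere, and one of them varies by $\epsilon$
over the inputs, then at some input pair their lifted distances differ
by at least
\begin{equation}
 \epsilon\,\bigl(m\log(4/\epsilon)\bigr)^{-A}.\label{eq:gap}
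\end{equation}
Here $A$ is an absolute constant, and one $g$ serves every circuit and
every $\epsilon$. Further coordinates can improve at most the exponent:
every $2$-Lipschitz representation loses a factor of order
$(m\log(1/\epsilon))^{1/3}$ (Proposition~\ref{prop:packing}).

\paragraph{Why the loss is polynomial.}
Two feature curves with nearly equal lifted distances give a path of
approximate solutions of $\Phi(\tilde y)=T\Phi(y)$ for an isometry $T$.
This system has $2m$ equations and $2m$ unknowns, so isolated solutions
are to be expected. We must exclude paths of solutions for every $T$,
and a direct count of paths costs a factor exponential in $m$ at each
step. We instead add random perturbations at separated scales. Each
scale lowers the number of directions available to the path from $s$
to at most $\sqrt{2s}$. After four scales the argument restarts in the
remaining subspace, where its cost is polynomial in a much smaller
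dimension. The resulting exponents form a convergent geometric series.

\paragraph{Operational consequences.}
The lifted kernel determines every nonconstant feature map. For
continuously differentiable parameter families, its differential rank
equals that of the features on an open dense subset of the parameters
with nonconstant features (Corollary~\ref{cor:global}). This includes
circuits with products $\theta\phi(x)$ of parameters and data. Along
an input path on which the features are Lipschitz and vary by
$\epsilon$, the empirical kernel matrix gives a confidence set of
radius $\epsilon$ for the features (Corollary~\ref{cor:shots}). The
shots per input scale as $\epsilon^{-2}$, up to a polynomial in $m$
and logarithmic factors.

\begin{table}[t]
\caption{Resolution $\Delta_\Phi(\epsilon)$, defined in
Eq.~\eqref{eq:resolution}, for $m$ measured means and
$0<\epsilon\le1/2$. The representation is fixed before the circuit is
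chosen.}
\label{tab:summary}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Coordinates & Representation & Resolution & Result\\
\midrule
Fewer than $2m$ & Every continuous map & $0$ & Theorem~\ref{thm:lower}\\
Exactly $2m$ & One $2$-Lipschitz lift & $\ge\epsilon\,(m\log(4/\epsilon))^{-A}$ & Theorem~\ref{thm:main}\\
Any number & Every $2$-Lipschitz map & $\le20\epsilon\,(m\log(1/\epsilon))^{-1/3}$ & Proposition~\ref{prop:packing}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relation to prior work.}
The closest work is Ref.~\cite{park}, from which we take the recovery
problem and the idea of appending nonlinear functions of existing
means. Its minimum of one coordinate concerns generic rank in one
family, and is consistent with our minimum for stable recovery in all
families. Redundancy at the level of quantum states is studied in
Refs.~\cite{funcke,haug}. Results on kernel concentration
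\cite{thanasilp} and inference cost \cite{gilfuster} concern the
estimation of kernel values and predictions, whereas we ask what those
values determine. Related geometric questions are the rigidity of
frameworks on a surface \cite{nixon} and dimension thresholds for maps
that avoid parallelograms \cite{frick}.

Several ingredients are classical. The obstruction uses the large fiber
argument derived from Lebesgue's covering theorem
\cite{hurewicz,landweber}. Bernstein polynomials appear in circuit
approximation in Ref.~\cite{yu}. We decouple Gaussian fields by
modifying their white noise, as in level set percolation
\cite{muirhead}. Our singular value estimate is a simple form of those
in Refs.~\cite{szarek,sankar}, and the passage from nearly equal
distances to an approximate isometry goes back to John \cite{john}.

\paragraph{Scope.}
Parameters are identified only as far as the measured features identify
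them. The obstruction concerns approximate values of the ideal kernel,
not raw measurement records. The lift comes from a random construction,
and we prove no bound on decoding time or predictive accuracy.

\section{Kernel specification and resolution}
For a state $\varrho_\theta(x)$ and Pauli observables $O_1,\ldots,O_m$,
the features $f_\theta(x)_j=\Tr[\varrho_\theta(x)O_j]$ lie in
$\Omega=[-1,1]^m$. Throughout, a \emph{feature map} is any continuous
map $f:\mathcal D\to\Omega$ on a path connected input domain. This
allows any number of qubits and gates, shared parameters, continuous
classical preprocessing, and fixed noise channels.

A \emph{representation} is a continuous map $\Phi:\Omega\to\R^p$.
For a fixed bandwidth $\gamma>0$ it defines
\begin{equation}
 d_f(x,x')=|\Phi(f(x))-\Phi(f(x'))|,\qquad
 k_f(x,x')=\exp[-\gamma\, d_f(x,x')^2].
\end{equation}
A fixed metric $M$ is included by replacing $\Phi$ with $M^{1/2}\Phi$.
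We call $\Phi$ a \emph{lift} if $\Phi(y)=(y,g(y))$. Vector norms are
Euclidean, $B(c,r)$ is a closed ball, logarithms are natural, and $C$
denotes an absolute constant.

Two feature maps on the same domain form an \emph{$\epsilon$-pair} if
$\sup_x|f(x)-\tilde f(x)|\ge\epsilon$ and at least one of their images
has diameter at least $\epsilon$. Some condition of the second kind is
necessary, because all constant maps give the kernel $1$. The
\emph{resolution} of $\Phi$ is
\begin{equation}
 \Delta_\Phi(\epsilon)=\inf\bigl\{\norm{d_f-d_{\tilde f}}_\infty:
 (f,\tilde f)\text{ is an $\epsilon$-pair on some domain}\bigr\}.
 \label{eq:resolution}
\end{equation}
If $\Phi$ is $2$-Lipschitz, an error $\eta$ in each feature vector
changes each distance by at most $4\eta$. With this normalization, a
lower bound on the resolution gives an upper bound on the shots needed.

Allowing all continuous feature maps is no real enlargement of the
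class of circuits.

\begin{lemma}[Circuit realization of feature curves]\label{lem:circuit}
Let $\xi:[0,1]\to\Omega$ be continuous and let $L\ge1$. There is a
circuit on $L+m$ qubits, with one layer of $R_y(x)$ encodings for
$x\in[0,\pi]$, whose $m$ output Z means are
\begin{equation}
 f(x)=\sum_{w=0}^L\binom Lw t^w(1-t)^{L-w}\xi(w/L),\qquad t=\sin^2(x/2).
 \label{eq:bernstein}
\end{equation}
These features have the same endpoints as $\xi$, lie in the convex
hull of its image, and converge uniformly to $\xi(t)$ as $L\to\infty$.
A final $R_x(\theta)$ on each output multiplies them by $\cos\theta$.
\end{lemma}
\begin{proof}
Prepare $L$ qubits in $R_y(x)|0\rangle$. Controlled on their Hamming
weight $w$, apply $R_y(\arccos\xi_j(w/L))$ to output qubit $j$, initially
in $|0\rangle$. The weight is binomial with parameter $t$, which gives
Eq.~\eqref{eq:bernstein}. This is the Bernstein polynomial of $\xi$,
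which has the stated properties. All amplitudes are real, so the output
Y means vanish, and the last assertion follows.
\end{proof}

\section{Limits of a fixed representation}
\subsection{A topological obstruction below twice the readout dimension}
\begin{theorem}[No stable recovery with fewer than $2m$ coordinates]
\label{thm:lower}
Let $\Phi:\Omega\to\R^p$ be continuous with $p<2m$, and let $\eta>0$.
(i) There are two circuits of the form in Lemma~\ref{lem:circuit} with
$|f(x)-\tilde f(x)|\ge1$ for all $x$, with one feature image of diameter
at least $1/2$, and with $\norm{d_f-d_{\tilde f}}_\infty<\eta$. Hence
$\Delta_\Phi(\epsilon)=0$ for $\epsilon\le1/2$.
(ii) If $\Phi$ is a lift, there is one such circuit with
$f_\theta=(\cos\theta)f_0$, where the image of $f_0$ has diameter at
least $2$, whose lifted distances at $\theta=0$ and $\theta=\pi$ differ
by less than $\eta$ for every metric $0\preceq M\preceq I$.
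\end{theorem}
\begin{proof}
Lebesgue's covering theorem \cite{hurewicz} states that if finitely
many relatively open sets cover a box in $\R^N$, and no point lies in
more than $N$ of them, then one set meets two opposite faces. Let
$\chi$ be a continuous map from the box to $\R^q$ with $q<N$. Cover
$\R^q$ by open sets of diameter below $\eta/2$ with multiplicity at
most $q+1$. The components of their preimages are relatively open and
path connected, and they also have multiplicity at most $q+1$. Applying
the theorem to a finite subcover gives a path between opposite faces
along which $\chi$ varies by less than $\eta/2$.

(i) Let $\Omega_\pm=\{y\in\Omega:\pm y_1\ge1/2\}$. Apply this
observation to $\chi(y,\tilde y)=\Phi(y)-\Phi(\tilde y)$ on the
$2m$-dimensional box $\Omega_-\times\Omega_+$. The resulting path
$(\xi,\tilde\xi)$ satisfies $|d_\xi-d_{\tilde\xi}|<\eta/2$ by the
triangle inequality, and some coordinate changes by at least $1/2$
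between its endpoints. Lemma~\ref{lem:circuit} preserves the endpoints
and membership in $\Omega_\pm$. Uniform continuity of $\Phi$ gives the
claim for large $L$.

(ii) Now $g$ has fewer than $m$ coordinates. Apply the observation to
$\chi(y)=g(y)+g(-y)$ on $\Omega$. Since
$\Phi(y)+\Phi(-y)=(0,\chi(y))$, the increments of $\Phi(\xi)$ and
$-\Phi(-\xi)$ differ by less than $\eta/2$. So do their lengths in every
metric $M\preceq I$. Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

In part (ii) the two feature maps differ even after centering. The
failure therefore affects the dependence that Ref.~\cite{park} sets out
to recover. For analytic lifts it appears quickly as circuits grow.

\begin{proposition}[Exponentially small gaps for analytic lifts]
\label{prop:analytic}
Suppose that a lift appends fewer than $m$ coordinates, all real
analytic in the interior of $\Omega$. There are $\epsilon,\kappa>0$,
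depending on the lift, such that for every large $L$ two circuits with
at most $2L$ controlled encoding rotations per feature give an
$\epsilon$-pair $(f,-f)$ with $\norm{d_f-d_{-f}}_\infty\le e^{-\kappa L}$.
\end{proposition}
\begin{proof}
Near an interior point where $\chi(y)=g(y)+g(-y)$ has maximal rank,
its fibers are analytic manifolds of positive dimension. Choose a
nonconstant arc $\xi$ in one fiber, analytic on a neighborhood of
$[0,1]$. Then $d_\xi=d_{-\xi}$. Polynomials $P_L$ of degree at most $L$
approximate $\xi$ with exponentially small error, and for large $L$
they take values in $\Omega$.

Quantum signal processing \cite{gilyen} writes any real even polynomial
of degree at most $2L$ that is bounded by one on $[-1,1]$, evaluated at
$\cos x$, as $\operatorname{Re}\langle0|U(x)|0\rangle$ for a one-qubit
circuit with at most $2L$ encoding rotations. Hadamard tests thus give
$f(x)=P_L(\cos^2x)$ as $m$ local Z means. Flipping the measured qubits
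gives $-f$. The bound follows because $\Phi$ is Lipschitz near $\pm\xi$.
\end{proof}

\subsection{A loss that additional coordinates cannot remove}
\begin{proposition}[Upper bound on resolution]\label{prop:packing}
For every $p$, every $2$-Lipschitz $\Phi:\Omega\to\R^p$, and
$0<\epsilon\le1/2$,
\[
 \Delta_\Phi(\epsilon)\le20\,\epsilon\,\bigl(m\log(1/\epsilon)\bigr)^{-1/3}.
\]
\end{proposition}
\begin{proof}
For $y\in\epsilon\mathbb Z^m\cap[-1,0]^m$ put $f_y(t)=y+\epsilon te_1$
on $[0,1]$. There are more than $\epsilon^{-m}$ such maps, any two form
an $\epsilon$-pair, and their distances lie in $[0,2\epsilon]$. Put
$q=\lfloor(m\log(1/\epsilon))^{1/3}\rfloor$. The claim is immediate if
$q=0$. Otherwise divide $[0,2\epsilon]$ into $q$ equal bins and record
the bin of $d_{f_y}(i/q,j/q)$ for $1\le i,j\le q$. There are at most
$q^{q^2}<\epsilon^{-m}$ records, so two maps share one. Moving both
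arguments to the grid changes a distance by at most $4\epsilon/q$.
The distances of these two maps therefore differ by at most
$10\epsilon/q$ everywhere.
\end{proof}

\section{Crossing estimates for multiscale Gaussian fields}
\label{sec:crossing}
A continuous map $F:\R^n\to\R^n$ has a \emph{$\delta$-crossing at $c$}
if some path in $B(c,3)$ starts in $B(c,1)$, ends on $\partial B(c,3)$,
and satisfies $|F|<\delta$ throughout. We construct random maps for
which crossings are exponentially unlikely, although $\delta$ is only
polynomially small.

\subsection{Admissible fields and reduction of dimension}
A smooth centered Gaussian field $G:\R^n\to\R^n$ is \emph{admissible} if
\begin{equation}
 \mathbb E\bigl[G(u)G(u')^T\bigr]
 =\sum_{i=1}^2S_i\,e^{-(u-u')^T\Lambda_i(u-u')/2},
 \label{eq:admissible}
\end{equation}
where $0\preceq S_i\preceq I$, $S_1\succeq I/16$, and
$I/16\preceq\Lambda_i\preceq I$. The \emph{standard} field has
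$S_1=\Lambda_1=\Lambda_2=I$ and $S_2=0$. Admissible fields are
stationary. If $V$ and $W$ are $n\times s$ matrices with orthonormal
columns, then $v\mapsto W^TG(c+Vv)$ is admissible on $\R^s$, with a law
that does not depend on $c$. No constant deteriorates under this
restriction.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $X$ exceed a suitable absolute constant, let $n\le X$ and
$N\le X^3$, and let $G$ be admissible on $\R^n$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-X^2}$, the field $G$ and
the operator norms of $DG$ and $D^2G$ are bounded by $X^2$ on
$B(0,e^{2X})$.
\item[(b)] Let $u_1,\ldots,u_N$ be at mutual distance at least $X$,
let $J_1,\ldots,J_N$ be fixed matrices, and let $1\le t\le n$. The
probability that every $J_i+DG(u_i)$ has at least $t$ singular values
in $[0,\tau]$ is at most $(X^2\tau)^{t^2N}$.
\item[(c)] Let $u_1,\ldots,u_N$ be at mutual distance at least $XR$,
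where $R\ge1$. Then $G$ can be coupled to mutually independent copies
$G^{(1)},\ldots,G^{(N)}$ so that, with probability at least
$1-e^{-X^5}$, $|G-G^{(i)}|\le e^{-2X}$ on $B(u_i,5R)$ for every $i$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:gauss}. The next lemma confines
approximate zeros to a subspace and gives a smaller system on it.

\begin{lemma}[Reduction to small singular directions]\label{lem:reduce}
Let $\ell:\R^n\to\R^n$ be affine, and suppose that its linear part $J$
has at most $s$ singular values below $\tau\in(0,1]$. Let the columns
of $V$ and $W$ be right and left singular vectors for the $s$ smallest
singular values. On a ball centered at $c$, let $\psi$ be
$b$-Lipschitz with $|\psi|\le a$. Suppose that $u_0$ and $u$ lie in
this ball, that $|u_0-c|\le\eta\le a$, and that $|\ell+\psi|\le\eta$ at
both points. Then $v=V^T(u-c)$ satisfies
\[
 |u-c-Vv|\le5a/\tau,\qquad
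 |W^T(\ell+\psi)(c+Vv)|\le\eta+5ab/\tau.
\]
\end{lemma}
\begin{proof}
We have $|J(u-u_0)|\le2(\eta+a)\le4a$. The component of $u-u_0$
orthogonal to $\im V$ is thus at most $4a/\tau$, and adding $|u_0-c|$
gives the first bound. The point $c+Vv$ lies in the ball, and $W^TJ$
vanishes on $(\im V)^\perp$. Replacing $u$ by $c+Vv$ therefore leaves
$W^T\ell$ unchanged and changes $\psi$ by at most $5ab/\tau$.
\end{proof}

\subsection{A polynomial tolerance}
\begin{proposition}[Crossing estimate]\label{prop:crossing}
Let $X_*$ be a sufficiently large integer and put $A_0=200\log X_*$.
For every $X\in\{X_*^{8^i}:i\ge0\}$ there are a tolerance
$\delta\in[X^{-A_0},1]$ and at most $X$ pairs of positive numbers
$(a_j,r_j)$, with $\delta\le r_j\le1$ and $\sum_ja_j/r_j\le1$, such that
the following holds. Let $1\le n\le X$, let the $G_j$ be independent
copies of an admissible field on $\R^n$, and set
\begin{equation}
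 \Psi(u)=\sum_ja_jG_j(u/r_j).\label{eq:psi}
\end{equation}
For every affine $\ell:\R^n\to\R^n$ and every point $c$, the probability
that $\ell+\Psi$ has a $\delta$-crossing at $c$ is at most $e^{-X}$.
\end{proposition}
\begin{proof}
By stationarity it suffices to consider crossings at the origin. We
use induction on $i$. The numerical inequalities below hold for all
$X\ge X_*$ once $X_*$ is large. In particular, $X^{-A_0}\ge e^{-X}$.

\emph{Construction.}
Put $r_j=X^{-60j}$ and $\tau_j=X^{-20}r_j$ for $0\le j\le H$, with $H$
specified below. We take
\[
 F=\ell+\Psi=F_H+\psi,\qquad
 F_j(u)=\ell(u)+\sum_{h=1}^jr_h^2G_h(u/r_h).
\]
For $X=X_*$, let $H=\lceil\log X\rceil$, $\psi=0$, and $\delta=r_H^2$.
For $X=(X')^8$, let $\delta'$ and $(a'_j,r'_j)$ be the data for $X'$.
Form $\Psi'$ from these pairs and further independent copies of the
given field on $\R^n$; here $n$ may exceed $X'$. Let $H=4$ and
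\begin{equation}
 \psi(u)=\sigma\rho\,\Psi'(u/\rho),\quad
 \sigma=X^{-270}\delta',\quad
 \rho=X^{-20}\sigma\delta',\quad
 \delta=\sigma\rho\delta'/X.\label{eq:fine}
\end{equation}
Then $\delta=X^{-561}(\delta')^4\ge X^{-561-A_0/2}\ge X^{-A_0}$. The
pairs are $(r_j^2,r_j)$ and, in the second case,
$(\sigma\rho a'_j,\rho r'_j)$. They satisfy the stated conditions.

Except with probability $Xe^{-X^2}$, Lemma~\ref{lem:gauss}(a) holds for
all these fields. On $B(0,4)$, and for $1\le j\le H$, it gives
\begin{equation}
 \norm{D^2F_j}\le X^3,\quad |F-F_{j-1}|\le2X^2r_j^2,\quad
 |\psi|\le X^2\sigma\rho,\quad\norm{D\psi}\le X^2\sigma,
 \label{eq:norms}
\end{equation}
where the last two bounds concern the inductive case. We use
Eq.~\eqref{eq:norms} in deterministic implications and never condition
on it. Fix a $\delta$-net $\mathcal N$ of $B(0,2)$ with
$|\mathcal N|\le e^{2X^2}$, and put $N=X^3$.

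\emph{Lowering the number of small singular values.}
Call a point \emph{$(j,s)$-regular} if $DF_j$ has at most $s$ singular
values in $[0,\tau_j]$ there. Every point is $(0,n)$-regular. Fix
$1\le j\le H$ and $0\le s\le n$. Suppose that a $\delta$-crossing passes
through a $(j-1,s)$-regular point $u_0\in B(0,2)$. Write $r=r_j$ and
$R=X^5r$, and note that $\delta\le r^2$.

Choose $c\in\mathcal N$ within $\delta$ of $u_0$, and let $\ell_c$ be
the affine tangent map of $F_{j-1}$ at $c$. By Eq.~\eqref{eq:norms},
its linear part has at most $s$ singular values below $\tau_{j-1}/2$,
and $|F-\ell_c|\le X^{14}r^2$ on $B(c,R)$. Apply
Lemma~\ref{lem:reduce} to $\ell_c$ and $F-\ell_c$. Inside $B(c,R)$ the
crossing stays within
\[
 10X^{14}r^2/\tau_{j-1}\le X^{-25}r
\]
of the $s$-dimensional affine space $E_c=c+\im V$. The crossing must
leave $B(c,R)$, so $s=0$ is impossible.

Let $s\ge1$, and let $t$ be the least positive integer with
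$t^2\ge2(s-1)$. Follow the crossing from $u_0$ until it leaves $B(c,R)$.
Its projection to $E_c$ meets the spheres about $c$ of radii $hXr$,
$1\le h\le N$. Each sphere has an $X^{-24}r$-net with at most
$2s(1+2X^{28})^{s-1}\le2X\cdot X^{29(s-1)}$ points. Thus there are net
points $z_1,\ldots,z_N$, one on each sphere, within $2X^{-24}r$ of
points $u_1,\ldots,u_N$ of the crossing in $B(c,R)$.

If no $u_h$ is $(j,t-1)$-regular, then Eq.~\eqref{eq:norms} shows that
every matrix
\[
 r^{-1}DF_j(z_h)=r^{-1}DF_{j-1}(z_h)+DG_j(z_h/r)
\]
has at least $t$ singular values in $[0,2X^{-20}]$. Condition on
$G_1,\ldots,G_{j-1}$. This fixes $E_c$ and its nets for every $c$, and
the points $z_h/r$ are at mutual distance at least $X$. By
Lemma~\ref{lem:gauss}(b), the probability that such $c,z_1,\ldots,z_N$
exist is at most
\[
 e^{2X^2}\bigl[2X\cdot X^{29t^2/2}(2X^{-18})^{t^2}\bigr]^N
 \le e^{2X^2}X^{-2N}\le e^{-X^2}.
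\]
Outside this event, the crossing contains a $(j,t-1)$-regular point
within $2R$ of $u_0$.

Start at the initial point of the crossing with $s_0=n$, and iterate
with $s_j=t-1$. The total displacement is less than one, so the
selected points remain in $B(0,2)$. The deterministic sequence $s_j$
decreases strictly and obeys $s_j\le\sqrt{2s_{j-1}}$. Hence
$s_j\le2X^{2^{-j}}$. For $X=X_*$ it reaches zero at some $j<H$, which
we have shown to be impossible for a crossing. This settles the base
case, with exceptional probability at most $(X+H)e^{-X^2}$.

\emph{Restarting in the smaller dimension.}
In the inductive case, any remaining crossing contains a $(4,s)$-regular
point $u_0\in B(0,2)$, where $s=\max\{s_4,1\}\le2\sqrt{X'}\le X'$.
Choose $c\in\mathcal N$ as before, let $\ell_c$ be the tangent map of
$F_4$ at $c$, and put $R=X^5\rho$. On the crossing inside $B(c,R)$,
\[
 |\ell_c+\psi|\le\delta+X^{13}\rho^2\le2\sigma\rho\delta'/X.
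\]
Apply Lemma~\ref{lem:reduce} with this bound as $\eta$, and with
$a=X^2\sigma\rho$, $b=X^2\sigma$, and $\tau=X^{-260}/2$.
Equation~\eqref{eq:fine} gives $5a/\tau\le\rho$ and
$5ab/\tau=10X^{-6}\sigma\rho\delta'$. Consequently the map on $\R^s$
\[
 \widetilde F_c(v)=(\sigma\rho)^{-1}W^T\ell_c(c+\rho Vv)
                 +W^T\Psi'(c/\rho+Vv)
\]
satisfies $|\widetilde F_c|<\delta'/2$ along a path from $|v|<1$ to
$|v|\ge X^5-1$. Fix $1$-nets with at most $X^{5s}$ points on the spheres
of radii $hX$, $1\le h\le N$. There are then net points
$z_1,\ldots,z_N$, one on each sphere, at all of which $\widetilde F_c$
has a $\delta'/2$-crossing.

Condition on $G_1,\ldots,G_4$, and fix $c,z_1,\ldots,z_N$. The first
term of $\widetilde F_c$ is now a fixed affine map. The second has the
form \eqref{eq:psi} for $X'$, with independent copies of an admissible
field on $\R^s$. Apply Lemma~\ref{lem:gauss}(c) to each copy, with the
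present $X$ and with $R=1/r'_j$. Except with probability $Xe^{-X^5}$,
this replaces the second term on the balls $B(z_h,3)$ by $N$
independent copies, with error at most $e^{-2X}\le\delta'/2$. Each of
the resulting maps has a $\delta'$-crossing at its point $z_h$. By the
induction hypothesis, this has probability at most $e^{-X'N}$.

Since $5s\log X\le X'/2$, the union over $c,z_1,\ldots,z_N$ has
probability at most
\[
 e^{2X^2}X^{5sN}\bigl(e^{-X'N}+Xe^{-X^5}\bigr)\le e^{-X^2}.
\]
All exceptional events together have probability at most
$(X+H+1)e^{-X^2}\le e^{-X}$.
\end{proof}

The restart raises the tolerance to the fourth power but takes the
eighth root of the size parameter. This imbalance keeps the exponent
$A_0$ bounded as $X$ grows.

\section{Recovering identifiability with $m$ appended coordinates}
\subsection{One lift for all circuits and accuracies}
\begin{theorem}[Stable recovery with $2m$ coordinates]\label{thm:main}
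There is an absolute constant $A$ with the following property. For
every $m\ge1$ there is a continuously differentiable, $1$-Lipschitz map
$g:\Omega\to\R^m$ whose lift satisfies
\[
 \Delta_\Phi(\epsilon)\ge\epsilon\,\bigl(m\log(4/\epsilon)\bigr)^{-A}
 \qquad\text{for all }0<\epsilon\le1/2.
\]
For each $\epsilon$-pair, a gap of this size occurs at an input pair
where both lifted distances are at most one. The random map in
Eq.~\eqref{eq:lift} has these properties with probability at least $0.99$.
\end{theorem}
\begin{proof}
\emph{Construction.}
Fix $X_*$ as in Proposition~\ref{prop:crossing}, large enough also for
the inequalities below. For $\nu\ge1$ let $X_\nu$ be the least number
of the form $X_*^{8^i}$ that is at least $(X_*m\nu)^4$. Then
$X_\nu\le(X_*m\nu)^{32}$. Let $\delta_\nu$ and $\Psi_\nu:\R^m\to\R^m$ be
the corresponding tolerance and field, formed from standard fields that
are all independent. Put
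\begin{equation}
 \begin{gathered}
 \omega_\nu=X_\nu^{-2A_0},\qquad \rho_0=1,\qquad
 \rho_\nu=\omega_\nu^4\rho_{\nu-1},\\
 g=\sum_{\nu\ge1}g_\nu,\qquad
 g_\nu(y)=\omega_\nu\rho_\nu\Psi_\nu(y/\rho_\nu).
 \end{gathered}\label{eq:lift}
\end{equation}
When $\nu$ is fixed we write $X,\delta,\omega,\rho$ without the index.
Since $m^2\nu\le\sqrt X$ and $A_0\le200\log X$,
\begin{equation}
 \omega\le X^{-10}\delta,\qquad
 m^2\log\frac1{\omega^4\rho}\le16m^2\nu A_0\log X\le C\sqrt X\log^2X.
 \label{eq:entropy}
\end{equation}

Except with probability $\sum_\nu X_\nu e^{-X_\nu^2}$,
Lemma~\ref{lem:gauss}(a) holds for every field used. By
Eq.~\eqref{eq:entropy} it applies at all $y\in B(0,2\sqrt m)$, where it
gives
\[
 |g_\nu|\le X^2\omega\rho,\qquad \norm{Dg_\nu}\le X^2\omega,\qquad
 \norm{D^2g_\nu}\le X^2\omega/(\delta\rho)\le X^{-8}/\rho.
\]
The series therefore converges in $C^1$. Its sum and partial sums are
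$1$-Lipschitz and bounded by one. The sums $g_{<\nu}$ and $g_{>\nu}$
over smaller and larger indices satisfy
\begin{equation}
 \norm{D^2g_{<\nu}}\le1/\rho_{\nu-1},\qquad |g_{>\nu}|\le\omega^4\rho.
 \label{eq:split}
\end{equation}

\emph{Excluding nearly congruent paths.}
Call a path $u(t)=(y(t),\tilde y(t))$ in $\Omega^2$ \emph{$\nu$-bad} if
it meets three conditions. First, $|y(0)-\tilde y(0)|\ge2X\rho$. Second,
it stays in $B(u(0),5\rho)$ and ends on the boundary of that ball.
Third, for some isometry $Tz=Qz+h$ of $\R^{2m}$,
\begin{equation}
 |\Phi(\tilde y(t))-T\Phi(y(t))|\le\omega^3\rho\quad\text{for all }t.
 \label{eq:bad}
\end{equation}
We show that, outside a further event of probability $e^{-X/4}$, no
$\nu$-bad path exists.

For a bad path, $|h|\le5\sqrt m$. Replace $(u(0),Q,h)$ by a nearby point
of a fixed $\omega^4\rho$-net in $\Omega^2\times O(2m)\times B(0,5\sqrt m)$,
and call that point $(c,Q,h)$, with $c=(c_1,c_2)$. By
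Eq.~\eqref{eq:entropy} the net needs at most
$(Cm/(\omega^4\rho))^{8m^2}\le e^{X/2}$ points. After this replacement,
$|c_1-c_2|\ge X\rho$ and the error in Eq.~\eqref{eq:bad} is at most
$2\omega^3\rho$.

Let $\Phi_<(y)=(y,g_{<\nu}(y))$, and let $\ell$ be the tangent map at
$c$ of $\Phi_<(\tilde y)-Q\Phi_<(y)-h$. Its linear part is
\[
 J=\bigl(-Q\,D\Phi_<(c_1),\ D\Phi_<(c_2)\bigr).
\]
With $\iota z=(0,z)$, put $\psi(y,\tilde y)=\iota g_\nu(\tilde y)-Q\iota g_\nu(y)$.
On $B(c,6\rho)$, Eq.~\eqref{eq:split} bounds the Taylor remainder by
$36\omega^4\rho$ and the contribution of $g_{>\nu}$ by $2\omega^4\rho$.
Thus $|\ell+\psi|\le3\omega^3\rho$ along the path.

Let $s$ be the number of singular values of $J$ below $1/4$. Apply
Lemma~\ref{lem:reduce} with $\eta=3\omega^3\rho$, $a=2X^2\omega\rho$,
$b=2X^2\omega$, and $\tau=1/4$. The path stays within
$40X^2\omega\rho\le\rho$ of $c+\im V$, so $s\ge1$. Moreover,
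$\eta+5ab/\tau<\omega\rho\delta/2$. Writing $V_1,V_2$ for the upper and
lower blocks of $V$, we conclude that
\begin{equation}
 v\longmapsto(\omega\rho)^{-1}W^T\ell(c+\rho Vv)
 +W^T\iota\,\Psi_\nu(c_2/\rho+V_2v)-W^TQ\iota\,\Psi_\nu(c_1/\rho+V_1v)
 \label{eq:reduced}
\end{equation}
has a $\delta/2$-crossing at the origin of $\R^s$.

Fix the net point, and condition on a $1$-Lipschitz $g_{<\nu}$. This
fixes $\ell,V,W$. By Lemma~\ref{lem:gauss}(c) with $N=2$, the two
occurrences of $\Psi_\nu$ in Eq.~\eqref{eq:reduced} can be replaced by
independent copies. Except with probability $Xe^{-X^5}$, the error on
$B(0,3)$ is at most $2e^{-2X}\le\delta/2$. The random part then has the
form \eqref{eq:psi}, and its fields have the covariance
\eqref{eq:admissible} with
\[
 S_1=W^T\iota\iota^TW,\quad\Lambda_1=V_2^TV_2,\quad
 S_2=W^TQ\iota\iota^TQ^TW,\quad\Lambda_2=V_1^TV_1.
\]

These fields are admissible. The upper bounds are immediate. The
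singular values of $D\Phi_<$ lie in $[1,\sqrt2]$, so a unit vector
$(v_1,v_2)\in\im V$ obeys $|v_1|\le\sqrt2|v_2|+1/4$, and likewise with
the indices exchanged. Both components therefore have norm at least
$1/4$, which gives $\Lambda_i\succeq I/16$. A unit vector
$w=(w_1,w_2)\in\im W$ obeys
$|w_1+Dg_{<\nu}(c_2)^Tw_2|\le|J^Tw|\le1/4$. Hence $|w_1|\le|w_2|+1/4$,
so $|w_2|\ge1/4$ and $S_1\succeq I/16$.

Since $s\le2m\le X$, Proposition~\ref{prop:crossing} applies. The union
over the net has probability at most
$e^{X/2}(e^{-X}+Xe^{-X^5})\le e^{-X/4}$, as claimed. Because
$X_\nu\ge X_*\nu$, the exceptional probabilities over all $\nu$ sum to
less than $0.01$. Fix $g$ outside these events.

\emph{From congruence to distances.}
Let $(f,\tilde f)$ be an $\epsilon$-pair, and let $\nu$ be the least
index with $\rho_{\nu-1}\le\epsilon$. Then
\[
 2\le\nu\le2+\log(1/\epsilon),\qquad
 \omega^8\epsilon\le\rho\le\omega^4\epsilon.
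\]
Choose $x_0$ with $|f(x_0)-\tilde f(x_0)|>\epsilon/2\ge2X\rho$. At some
other input, $(f,\tilde f)$ differs from its value at $x_0$ by more
than $\epsilon/3\ge5\rho$. Follow a path from $x_0$ to that input, and
stop when the difference first equals $5\rho$. Between points of this
path, both lifted distances are at most $15\rho\le1$.

Suppose that $|d_f-d_{\tilde f}|\le\omega^8\rho$ for all pairs on the
path. The squared distances then differ by at most $30\omega^8\rho^2$.
Lemma~\ref{lem:congruence} in Appendix~\ref{app:congruence} gives an
isometry with error at most $Cm^{3/2}\omega^4\rho\le\omega^3\rho$. The
image of the path under $(f,\tilde f)$ is then $\nu$-bad, a
contradiction. Some pair therefore has
\[
 |d_f-d_{\tilde f}|>\omega^8\rho\ge\omega^{16}\epsilon
 \ge(X_*m\nu)^{-1024A_0}\,\epsilon.
\]
Finally, $\nu\le2\log(4/\epsilon)$ and $m\log(4/\epsilon)\ge2$, so this
is at least the quantity \eqref{eq:gap} for an absolute $A$.
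\end{proof}

At the selected pair, a distance gap $\Delta$ gives
$|k_f-k_{\tilde f}|\ge\gamma e^{-\gamma}\Delta^2$. The gap is thus
visible in the kernel values themselves. The lift uses the identity
metric and no additional observable, and it stretches each original
feature distance by a factor between $1$ and $\sqrt2$.

\subsection{Global identifiability and differential rank}
\begin{corollary}[Recovery of feature dependence]\label{cor:global}
Use the lift of Theorem~\ref{thm:main}.
(i) If $f$ and $\tilde f$ are feature maps and $f$ is nonconstant, then
$k_f=k_{\tilde f}$ if and only if $f=\tilde f$.
(ii) Let $f_\theta$ be nonconstant feature maps for $\theta$ in an open
set $\Theta\subset\R^K$, with $\theta\mapsto f_\theta(x)$ continuously
differentiable for each $x$. On an open dense subset of $\Theta$, a
parameter direction has zero derivative for all kernel values if and
only if it has zero derivative for all feature values.
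\end{corollary}
\begin{proof}
If $f\ne\tilde f$, they form an $\epsilon$-pair for small $\epsilon$,
which proves (i). For (ii), the dimension $r$ of the span of all kernel
gradients is lower semicontinuous, and so is locally constant on an
open dense set. Near a point of that set, choose $r$ kernel values with
independent gradients and complete them to a coordinate chart. Every
kernel gradient lies in the span of the chosen ones, so the whole
kernel is constant along the remaining coordinates. By (i), so are the
features. Those coordinate directions span the directions with zero
kernel derivative. The converse is the chain rule.
\end{proof}

No fixed data basis is assumed. Common translations of the features,
which no metric detects \cite{park}, are recovered as well.

\section{Finite shot recovery}
The next result uses only the empirical kernel matrix and a Lipschitz
bound. Its measurement plan needs no model of the circuit.

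\begin{corollary}[A confidence set from the empirical kernel]
\label{cor:shots}
Use the lift of Theorem~\ref{thm:main}. Let $0<\epsilon\le1/2$ and
$0<\alpha<1$, and let $\Delta$ be the quantity \eqref{eq:gap}. Let
$x:[0,1]\to\mathcal D$ be an input path for which $f\circ x$ is
$\lambda$-Lipschitz and has image of diameter at least $\epsilon$. Put
\[
 N=\lceil16\lambda/\Delta\rceil,\qquad
 N_{\rm s}=\bigl\lceil512\,m\,\Delta^{-2}\log\bigl(2m(N+1)/\alpha\bigr)\bigr\rceil.
\]
At each input $x(i/N)$, $0\le i\le N$, estimate each mean from
$N_{\rm s}$ independent shots. Let $\widehat k$ be the lifted kernel
matrix of these estimates, and put
$\widehat d_{ij}=(-\gamma^{-1}\log\widehat k_{ij})^{1/2}$. Let
$\mathcal C$ be the set of $\lambda$-Lipschitz curves
$\xi:[0,1]\to\Omega$ with $|d_\xi(i/N,j/N)-\widehat d_{ij}|\le\Delta/4$
for all $i,j$. With probability at least $1-\alpha$, $\mathcal C$
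contains $f\circ x$, and every member of $\mathcal C$ is uniformly
within $\epsilon$ of $f\circ x$.
\end{corollary}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-\alpha$ every
estimated mean has error at most $\Delta/(16\sqrt m)$. Every
$\widehat d_{ij}$ then has error at most $\Delta/4$, so
$f\circ x\in\mathcal C$. For $\xi\in\mathcal C$, moving both arguments
to the nearest grid points gives
$\norm{d_\xi-d_{f\circ x}}_\infty\le\Delta/2+4\lambda/N<\Delta$. By
Theorem~\ref{thm:main}, these two curves do not form an
$\epsilon$-pair. The diameter condition holds, so their uniform
distance is below $\epsilon$.
\end{proof}

Estimating even one mean directly takes order $\epsilon^{-2}$ shots in
the worst case, and interpolating a Lipschitz curve takes order
$\lambda/\epsilon$ inputs. Keeping only the kernel multiplies these
costs by a polynomial in $m$ and $\log(1/\epsilon)$, apart from the
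usual logarithm in $N/\alpha$. If the data enter through $L$ Pauli
rotations whose angles are $1$-Lipschitz along the path, one may take
$\lambda=L\sqrt m$. The shots per input then grow only logarithmically
with $L$. Under a fixed noise channel with independent shots, the
corollary recovers the noisy means that the device produces.

\section{Limits and implications}
The threshold $2m$ applies when one representation must serve all
circuits. The circuits in Theorem~\ref{thm:lower} depend on the
representation and grow as the gap shrinks. A restricted family can
need fewer coordinates. Proposition~\ref{prop:analytic} shows, however,
that a fixed analytic lift with fewer than $m$ appended coordinates has
no worst case gap that is inverse polynomial in circuit size.

Connectedness of the inputs and variation of the features are both used
in the proof. Theorem~\ref{thm:main} does not say that the kernel on an
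arbitrary finite training set determines the features there;
Corollary~\ref{cor:shots} also evaluates inputs along a connecting path.
If the features vary only by an exponentially small amount, as under
concentration \cite{thanasilp}, the guaranteed gap is exponentially
small too.

The exponent $A$ given by the proof is far too large to set a practical
shot budget. Proposition~\ref{prop:packing} shows only that it cannot
be below $1/3$. The lift is drawn once and must be known to the decoder.
We give neither a short description of it nor an efficient way to find
a member of the confidence set.

\section{Conclusion}
For continuous features on a path connected input domain, a
representation fixed independently of the circuit can make the kernel
determine $m$ measured features stably if and only if it may use at
least $2m$ coordinates. Below that size a covering argument produces
circuits that the kernel cannot separate at any fixed accuracy. At that
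size a random multiscale lift recovers every feature map that varies by
$\epsilon$, with a loss polynomial in $m$ and $\log(1/\epsilon)$. Under
the same Lipschitz bound, larger representations can improve only the
exponent. The optimal exponent remains open, as does the existence of
an explicit lift with an efficient decoder.

\section*{Data and code availability}
All results are proved analytically. No data or computer calculations
are used.

\appendix
\section{Proof of the Gaussian estimates}
\label{app:gauss}
We use the following consequence of Dudley's entropy bound and the
Borell--TIS inequality \cite{adler}. Let $\zeta$ be a continuous
centered Gaussian process on a subset of a ball of radius $R\ge1$ in
$\R^q$. Suppose that $\mathbb E\zeta(u)^2\le v^2$ and
$\mathbb E(\zeta(u)-\zeta(u'))^2\le v^2|u-u'|^2$. Then, for $h\ge1$,
\begin{equation}
 \Pr\Bigl[\sup|\zeta|>Cv\bigl(\sqrt{q\log(2R)}+\sqrt h\bigr)\Bigr]\le e^{-h}.
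 \label{eq:sup}
\end{equation}

\paragraph{Part (a).}
For a unit vector $w$, the spectral measure of $w^TG$ is a sum of two
Gaussian measures, each of mass at most one and covariance at most $I$.
Its derivatives of order at most three in unit directions therefore
have variance at most $C$. Apply Eq.~\eqref{eq:sup} to
$w^TD^jG(u)[e_1,\ldots,e_j]$ for $j=0,1,2$, indexed by $u$ and the unit
vectors $w,e_1,\ldots,e_j$. With $q\le4X$ and $h=2X^2$, each supremum
is at most $CX\le X^2$, except with probability $e^{-2X^2}$.

\paragraph{Part (b).}
For $z=u-u'$, the covariance between the entries of $DG(u)$ and
$DG(u')$ is
\[
 \sum_{i=1}^2S_i\otimes(\Lambda_i-\Lambda_izz^T\Lambda_i)\,e^{-z^T\Lambda_iz/2}.
\]
At $z=0$ this is at least $I/256$. In general its norm is at most
$2(1+|z|^2)e^{-|z|^2/32}$. Since $N\le X^3$ and the points are
$X$-separated, the joint covariance of the $N$ Jacobians is at least
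$I/1024$. They are thus distributed as $Z_i/32+Y_i$, where the $Z_i$
have independent standard normal entries and are independent of
$(Y_1,\ldots,Y_N)$. After conditioning on the $Y_i$, it suffices to
treat one matrix $J+Z/32$ with $J$ fixed.

If this matrix has $t$ singular values in $[0,\tau]$, it has norm at
most $\tau$ on a $t$-dimensional subspace. Choose $t$ coordinates on
which a basis of that subspace has its largest minor in absolute value.
By Cramer's rule, there is a basis that restricts to the identity on
these coordinates and has all entries in $[-1,1]$. Each of the $t$
corresponding columns of the matrix is therefore within $\sqrt n\,\tau$
of the span of the other $n-t$ columns.

Fix the set of coordinates and condition on the other columns. Project
onto a $t$-dimensional space orthogonal to their span. Each chosen
column independently meets the distance condition with probability at
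most $(32\sqrt n\,\tau)^t$. The union over sets of coordinates gives
$n^t(32\sqrt n\,\tau)^{t^2}\le(X^2\tau)^{t^2}$. Independence of the
$Z_i$ gives the $N$th power.

\paragraph{Part (c).}
Write $G(u)=\sum_{j=1}^2S_j^{1/2}E_j(\Lambda_j^{1/2}u)$ with independent
standard fields $E_1,E_2$. Each of their $2n$ scalar coordinates has
the form
\[
 \int\varphi(y-z)\,d\mathcal W(z),\qquad
 \varphi(z)=(2/\pi)^{n/4}e^{-|z|^2},
\]
for an independent white noise $\mathcal W$. The centers
$y_i=\Lambda_j^{1/2}u_i$ are at mutual distance at least $XR/4$, and
$B(u_i,5R)$ maps into $B(y_i,5R)$. Form the $i$th copy by keeping the
noise in the open ball of radius $XR/8$ about $y_i$ and resampling it
independently elsewhere. These balls are disjoint, so the copies are
independent and have the correct law.

On $B(y_i,5R)$, the difference between a coordinate and its $i$th copy,
and each unit directional derivative of that difference, has variance
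at most
\[
 2\int_{|z|\ge XR/16}(1+4|z|^2)\varphi(z)^2\,dz\le e^{-X^2R^2/C}.
\]
Here we used that $\varphi^2$ is the density of $N(0,I/4)$ in dimension
$n\le X$. Equation~\eqref{eq:sup} with $h=X^6$ bounds the difference by
$e^{-3X}$ on the ball, except with probability $e^{-X^6}$. A union over
the $2nN$ differences proves the claim.\qed

\section{Approximate congruence from approximate distances}
\label{app:congruence}
The following form of John's estimate \cite{john} records the
polynomial dependence on dimension that Theorem~\ref{thm:main} needs.

\begin{lemma}\label{lem:congruence}
Let $z,\tilde z:[0,1]\to\R^p$ be continuous, and suppose that
$\bigl||z(s)-z(t)|^2-|\tilde z(s)-\tilde z(t)|^2\bigr|\le\beta$ for all
$s,t$. Then some isometry $T$ of $\R^p$ satisfies
$|\tilde z(t)-Tz(t)|\le4p^{3/2}\sqrt\beta$ for all $t$.
\end{lemma}
\begin{proof}
Translate both paths to start at zero. By polarization, corresponding
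inner products differ by at most $3\beta/2$. Let $q\le2p$ be the
dimension of the span of the vectors $(z(t),\tilde z(t))$, and choose
$q$ of them spanning the largest volume. By Cramer's rule, every
$(z(t),\tilde z(t))$ is a combination of these with coefficients in
$[-1,1]$. Let $U$ and $\widetilde U$ be the $p\times q$ matrices of
their first and second components. Put $P=(U^TU)^{1/2}$ and
$\widetilde P=(\widetilde U^T\widetilde U)^{1/2}$.

With $\norm{\cdot}_1$ the trace norm, polar decomposition gives
$\norm{U\widetilde U^T}_1=\norm{P\widetilde P}_1\ge\Tr P\widetilde P$.
Hence
\[
 \min_{Q\in O(p)}\norm{\widetilde U-QU}_F^2
 =\norm U_F^2+\norm{\widetilde U}_F^2-2\norm{U\widetilde U^T}_1
 \le\norm{P-\widetilde P}_F^2.
\]
The Powers--St{\o}rmer inequality \cite{powers} states that
$\norm{P-\widetilde P}_F^2\le\norm{P^2-\widetilde P^2}_1$ for positive
semidefinite matrices. The right side is at most $3q^2\beta/2$. Each
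coefficient vector has norm at most $\sqrt q$, so a minimizing $Q$ gives
$|\tilde z(t)-Qz(t)|\le q^{3/2}\sqrt{3\beta/2}\le4p^{3/2}\sqrt\beta$.
\end{proof}
\end{document}
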